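# Graph encoding with reachability and shortest paths: Short proofs of correctness

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizing over graphs by integer programming requires constraints that force reachability and shortest-path variables to take their true values on every graph. Zhang and Misener give such constraints and prove that the feasible solutions are in bijection with labeled graphs. This paper presents a short, self-contained proof of that theorem. The distance variables determine all other auxiliary variables, and one chain of inequalities shows that two solutions with the same adjacency matrix have the same distances. We also give short proofs of the accompanying theorems on a simplified encoding and on symmetry breaking, and we disprove their conjecture on acyclic digraphs with a nine-node example.

## 1 Introduction

Molecular design and neural architecture search both ask for the best graph in a large family. Integer programming (IP) can solve such problems globally, provided that the relevant properties of an unknown graph are expressed by linear constraints. Xie et al. encode shortest paths in this way for connected graphs [7] and then for arbitrary digraphs [8]. Zhang and Misener [10] develop the general encoding, add a smaller one under a connectivity assumption, and extend the symmetry-breaking method of [9]. Their main theorem states that the general encoding has exactly one feasible solution for each labeled graph, and no other solutions.

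The proof in [10], the simplest for this encoding that we know of, matches three families of variables with their true values in a joint induction. It has two base cases, four inductive subcases, and a final case for unreachable pairs. We remove these cases with two observations. First, the triangle inequality holds for the distance variables whether or not the nodes reach each other, and each path variable just records whether it is tight. Hence only distances need to be compared. Second, comparing two arbitrary feasible solutions is symmetric, so one inequality suffices.

The underlying ideas are classical. Kay and Chartrand [5] characterize the metrics of connected graphs by the existence of intermediate points, and Bellman [1] proves uniqueness for shortest-path equations by comparing two solutions. Our contribution is to reduce the full encoding, including unreachable pairs and missing nodes, to a single step of this kind. We also reprove the other three theorems of [10], keeping their numbering (Table 1). No proof below relies on a cited result.

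**Table 1:** Comparison of the proofs.

| Result | Proof in [10] | Proof here |
|---|---|---|
| Theorem 1 (general encoding) | joint induction with seven cases | one minimal pair of nodes |
| Theorem 2 (simplified encoding) | joint induction with six cases | follow tight edges back to the root |
| Theorem 3 (indexing undirected graphs) | three propositions, a lemma, two cases | one cancellation, for all pairs of nodes |
| Theorem 4 (indexing acyclic digraphs) | three propositions, two cases | read off the selection rule |

**Paper structure:** Section 2 proves the main theorem and can be read alone. Section 3 treats the simplified encoding. Section 4 proves the two indexing theorems and gives the counterexample. Section 5 concludes.

## 2 General Graph Encoding

Fix integers $1\le n_0\le n$ and write $[n]=\{0,\dots,n-1\}$. Let $\mathcal G_{n_0,n}$ be the set of loopless digraphs with node set $[m]$, where $n_0\le m\le n$. We identify such a graph with the binary $n\times n$ matrix $A$ of Table 2. To define the *true values* of the other variables, regard the missing nodes $m,\dots,n-1$ as isolated.

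**Table 2:** Variables of the general encoding, for $u,v,w\in[n]$.

| Variable | Domain | True value |
|---|---|---|
| $A_{v,v}$ | $\{0,1\}$ | $1$ iff $v$ is present |
| $A_{u,v}$, $u\ne v$ | $\{0,1\}$ | $1$ iff $u\to v$ is an edge |
| $r_{u,v}$ | $\{0,1\}$ | $1$ iff there is a path from $u$ to $v$ |
| $d_{u,v}$ | $[n+1]$ | the length of a shortest such path, or $n$ if there is none |
| $\delta_{u,v}^w$ | $\{0,1\}$ | $1$ iff $w\in\{u,v\}$ or $w$ lies on some shortest path from $u$ to $v$ |

The encoding [10, Eq. (1)] consists of the following constraints, with $u,v,w$ distinct and all subscripts in $[n]$:

$$\sum_{v}A_{v,v}\ge n_0,\qquad A_{v,v}\ge A_{v+1,v+1}\tag{1a}$$

$$2r_{u,v}\le A_{u,u}+A_{v,v},\qquad d_{u,v}\ge n(1-A_{u,u}),\qquad d_{u,v}\ge n(1-A_{v,v})\tag{1b}$$

$$r_{v,v}=1,\qquad d_{v,v}=0,\qquad \delta_{v,v}^v=1,\qquad \delta_{v,v}^w=0\tag{1c}$$

$$r_{u,v}\ge A_{u,v},\qquad 2-A_{u,v}\le d_{u,v}\le 1+(n-1)(1-A_{u,v})\tag{1d}$$

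$$r_{u,v}\le n-d_{u,v}\le (n-1)r_{u,v}\tag{1e}$$

$$2\delta_{u,v}^w\le r_{u,w}+r_{w,v}\le 1+r_{u,v}\tag{1f}$$

$$\delta_{u,v}^u=\delta_{u,v}^v=1,\qquad 2+r_{u,v}-A_{u,v}\le\sum_{x\in[n]}\delta_{u,v}^x\le 2+(n-2)(r_{u,v}-A_{u,v})\tag{1g}$$

$$(1-\delta_{u,v}^w)-(n+1)(2-r_{u,w}-r_{w,v})\le d_{u,w}+d_{w,v}-d_{u,v}\le 2n(1-\delta_{u,v}^w)\tag{1h}$$

We begin with the routine direction, which [10] leaves to the reader.

**Lemma 1.** *The true values of every graph in $\mathcal G_{n_0,n}$ satisfy Eq. (1).*

*Proof.* Eqs. (1a)–(1f) follow from the definitions, since reachability is transitive and a path has at most $n-1$ edges. The sum in Eq. (1g) counts $u$, $v$ and the interior nodes of shortest paths from $u$ to $v$. There are between $1$ and $n-2$ interior nodes if $r_{u,v}-A_{u,v}=1$, and none otherwise.

The middle term of Eq. (1h) lies in $[-n,2n]$. If $r_{u,w}=r_{w,v}=1$, it is a nonnegative integer that vanishes exactly when $\delta_{u,v}^w=1$, as required. Otherwise $\delta_{u,v}^w=0$, so the lower bound is at most $-n$ and the upper bound is $2n$. ∎

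**Theorem 1.** *The map $(A,r,d,\delta)\mapsto A$ is a bijection from the feasible solutions of Eq. (1) onto $\mathcal G_{n_0,n}$. In each feasible solution, all variables take their true values.*

*Proof.* In a feasible solution, the present nodes form a set $[m]$ with $m\ge n_0$ by Eq. (1a), and edges join present nodes by Eqs. (1b) and (1d). So $A\in\mathcal G_{n_0,n}$. By Lemma 1, it remains to show that $A$ determines the solution.

**Step I: $d$ determines $r$ and $\delta$.** Entries with a repeated index are fixed by Eqs. (1c) and (1g), so let $u,v,w$ be distinct. Eq. (1e) gives $1\le d_{u,v}\le n$ and

$$r_{u,v}=1\iff d_{u,v}<n.\tag{2}$$

Moreover,

$$d_{u,v}\le d_{u,w}+d_{w,v},\quad\text{with equality if and only if }\delta_{u,v}^w=1.\tag{3}$$

Indeed, put $\Delta=d_{u,w}+d_{w,v}-d_{u,v}$. If $d_{u,w}$ or $d_{w,v}$ equals $n$, then $\Delta\ge1$. If neither does, Eqs. (2) and (1h) give $\Delta\ge1-\delta_{u,v}^w$. With the upper bound in Eq. (1h), we always have $1-\delta_{u,v}^w\le\Delta\le2n(1-\delta_{u,v}^w)$, which gives Eq. (3).

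**Step II: $A$ determines $d$.** Let $(A,r,d,\delta)$ and $(A,r',d',\delta')$ be feasible. Suppose that $d_{u,v}<d'_{u,v}$ for some pair, and choose such a pair with $d_{u,v}$ smallest. Then $u\ne v$ and $A_{u,v}=0$ by Eqs. (1c) and (1d), and $r_{u,v}=1$ by Eq. (2). Hence Eq. (1g) supplies a node $w\notin\{u,v\}$ with $\delta_{u,v}^w=1$. By Eq. (3), the positive numbers $d_{u,w}$ and $d_{w,v}$ sum to $d_{u,v}$, so both are smaller than $d_{u,v}$. Now Eq. (3) for $d'$ and the choice of the pair give

$$d'_{u,v}\le d'_{u,w}+d'_{w,v}\le d_{u,w}+d_{w,v}=d_{u,v},$$

a contradiction. Thus $d'\le d$, and exchanging the two solutions gives $d=d'$. ∎

**Remark 1.** The proof of Theorem 1 uses neither Eq. (1f), nor the upper bound in Eq. (1g), nor the integrality of $d$. All three can therefore be dropped together without changing the feasible set, although the continuous relaxation may become weaker.

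## 3 Simplified Encoding from a Root

Let $\mathcal G_{n_0,n}^{\to}\subseteq\mathcal G_{n_0,n}$ consist of the graphs in which node $0$ reaches every present node. The simplified encoding has variables $A$, $d_v\in[n+1]$ and $\gamma_{u,v}\in\{0,1\}$. The true value of $d_v$ is the distance from $0$ to $v$, or $n$ if $v$ is missing. Call an edge $u\to v$ *tight* if $d_v=d_u+1$. The true value of $\gamma_{u,v}$ is $1$ exactly when $u\to v$ is a tight edge. The constraints [10, Eq. (8)] are Eq. (1a) and:

$$2A_{u,v}\le A_{u,u}+A_{v,v},\qquad A_{u,v}\ge\gamma_{u,v}\qquad(u\ne v)\tag{4a}$$

$$\sum_u\gamma_{u,0}=0,\qquad\gamma_{v,v}=0,\qquad A_{v,v}\le\sum_u\gamma_{u,v}\le(n-1)A_{v,v}\qquad(v\ne0)\tag{4b}$$

$$d_0=0,\qquad1+(n-1)(1-A_{v,v})\le d_v\le n-A_{v,v}\qquad(v\ne0)\tag{4c}$$

$$(1-\gamma_{u,v})-n(1-A_{u,v})\le d_u+1-d_v\le(n+1)(1-\gamma_{u,v})\qquad(u\ne v)\tag{4d}$$

These are the textbook optimality conditions for single-source shortest paths, and the textbook argument applies.

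**Theorem 2.** *The map $(A,d,\gamma)\mapsto A$ is a bijection from the feasible solutions of Eqs. (1a) and (4) onto $\mathcal G_{n_0,n}^{\to}$.*

*Proof.* The true values satisfy Eqs. (1a) and (4a)–(4c), because the last edge of a shortest path is tight. They satisfy Eq. (4d) because its middle term lies in $[1-n,n+1]$ and, on an edge, is a nonnegative integer that vanishes exactly when the edge is tight.

Conversely, take a feasible solution. By Eqs. (1a) and (4a), $A\in\mathcal G_{n_0,n}$. By Eqs. (4a) and (4d), every edge $u\to v$ satisfies $d_v\le d_u+1$, and $\gamma$ marks exactly the tight edges. By Eq. (4b), a tight edge enters each present node $v\ne0$. Following tight edges backwards from $v$ lowers $d$ by one at each step, so it ends at node $0$ and traces a path of length $d_v$. No path from $0$ to $v$ is shorter, since $d$ grows by at most one along an edge. Missing nodes have $d_v=n$ by Eq. (4c). So $A\in\mathcal G_{n_0,n}^{\to}$, and $d$ and $\gamma$ take their true values. ∎

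## 4 Symmetry Breaking

An *indexing* of a graph with $n$ nodes is a bijection from its nodes to $[n]$. Symmetry-breaking constraints must leave at least one indexing of each graph.

The constraints of [10] compare multisets of at most $n-1$ elements of $[n]$. Sort each multiset increasingly and pad it to length $n-1$ with copies of $n$. Write $S\prec T$ if the sequence of $S$ is lexicographically smaller than that of $T$. This is written $LO(S)<LO(T)$ in [10]. Equivalently:

$$S\prec T\iff\text{the least value with different multiplicities in }S,T\text{ occurs more often in }S.\tag{5}$$

Indeed, the sequences agree until one runs out of copies of that value, and that one then has the larger entry. By Eq. (5), common elements can be cancelled, and discarding all values above a threshold preserves $\preceq$.

### 4.1 Undirected Graphs

Let $\mathcal N(x)$ be the set of neighbors of $x$.

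> **Algorithm 1** ([10]). For $s=0,1,\dots,n-1$:
>
> 1. For each unindexed $x$, let $\mathcal N^s(x)$ be the set of indexes already given to neighbors of $x$. The rank of $x$ is the number of such sets $\mathcal N^s(y)$ with $\mathcal N^s(y)\prec\mathcal N^s(x)$.
> 2. Let $\mathcal I^s(x)$ be the index of $x$ if it has one, and $s$ plus its rank otherwise.
> 3. Give index $s$ to any unindexed $x$ whose multiset $\mathcal N_t^s(x)=\{\mathcal I^s(y):y\in\mathcal N(x)\}$ is $\prec$-minimal.

It makes no difference below whether the rank counts equal sets once or repeatedly.

**Theorem 3.** *Name the nodes of an undirected graph by the indexes from any run of Algorithm 1. Then*

$$\mathcal N(u)\setminus\{v\}\preceq\mathcal N(v)\setminus\{u\}\qquad\text{for all }u<v.\tag{6}$$

The statement in [10] is the case $v=u+1$.

*Proof.* With these names, $\mathcal N^s(x)=\mathcal N(x)\cap[s]$, and this set is the part of $\mathcal N_t^s(x)$ below $s$. For $x<y$, iteration $x$ gives $\mathcal N_t^x(x)\preceq\mathcal N_t^x(y)$. Keeping only the values below $s$, we obtain

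$$\mathcal N(x)\cap[s]\preceq\mathcal N(y)\cap[s]\qquad\text{for }s\le x<y.\tag{7}$$

Suppose that Eq. (6) fails for $u<v$. Then the least node $k\notin\{u,v\}$ adjacent to exactly one of $u,v$ is adjacent to $v$. Eq. (7) for the pair $u<v$ with $s=u$ forces $k>u$. Hence $\mathcal N^u(u)=\mathcal N^u(v)$, and so $\mathcal I^u(u)=\mathcal I^u(v)$.

Let $x\ne v$ be any node adjacent to $u$ but not to $v$. Then $u<k<x$, so Eq. (7) gives $\mathcal N(k)\cap[u+1]\preceq\mathcal N(x)\cap[u+1]$. Only the second set contains $u$, so by Eq. (5) the two sets already differ below $u$. Therefore $\mathcal N^u(k)\prec\mathcal N^u(x)$, and $\mathcal I^u(k)<\mathcal I^u(x)$.

Now compare $\mathcal N_t^u(u)$ with $\mathcal N_t^u(v)$. The entries of common neighbors cancel. If $uv$ is an edge, its two entries $\mathcal I^u(v)=\mathcal I^u(u)$ cancel too. What remains for $v$ contains $\mathcal I^u(k)$, which is smaller than everything that remains for $u$. Thus $\mathcal N_t^u(v)\prec\mathcal N_t^u(u)$, contradicting the choice made in iteration $u$. ∎

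### 4.2 Acyclic Digraphs

In an acyclic digraph (DAG), let $\mathcal S(x)$ be the set of *successors* of $x$, the other nodes reachable from $x$. Let $\mathcal A(x)$ be the set of its *ancestors*, the other nodes that reach $x$.

> **Algorithm 2** ([10]). For $s=n-1,n-2,\dots,0$:
>
> 1. Let $\mathcal I^s(x)$ be the index of $x$ if it has one, and $s$ otherwise.
> 2. Give index $s$ to any unindexed $x$ whose multiset $\mathcal S_t^s(x)=\{\mathcal I^s(y):y\in\mathcal S(x)\}$ is $\prec$-maximal.

**Theorem 4.** *Name the nodes of a DAG by the indexes from any run of Algorithm 2. Then*

$$\mathcal S(v)\preceq\mathcal S(v+1)\qquad\text{for all }v\in[n-1].\tag{8}$$

*Proof.* As in [10], we first check that the indexing is topological. If $s$ reached some $x<s$, then $\mathcal S(x)\subsetneq\mathcal S(s)$. Eq. (5) would give $\mathcal S_t^s(s)\prec\mathcal S_t^s(x)$, contrary to the choice made in iteration $s$.

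Hence every successor $y$ of $v$ or of $v+1$ satisfies $\mathcal I^{v+1}(y)=\max(y,v+1)=y$. Since iteration $v+1$ chooses $v+1$ while $v$ is unindexed, Eq. (8) follows. ∎

Conjecture 1 of [10], checked there for $n\le7$, asserts that every weakly connected DAG has an indexing that satisfies Eq. (8) and also

$$\mathcal S(v)=\mathcal S(v+1)\ \Rightarrow\ \mathcal A(v)\preceq\mathcal A(v+1)\qquad\text{for all }v\in[n-1].\tag{9}$$

**Proposition 1.** *There is a weakly connected DAG with nine nodes for which no indexing satisfies both Eq. (8) and Eq. (9).*

*Proof.* Take nodes $a_i,b_i,c_i$ for $i\in\mathbb Z/3\mathbb Z$, with edges

$$a_i\to b_i,\qquad b_i\to c_i,\qquad a_i\to c_{i+1}.$$

This is an acyclic orientation of a 9-cycle, and

$$\mathcal S(a_i)=\{b_i,c_i,c_{i+1}\},\qquad\mathcal S(b_i)=\{c_i\},\qquad\mathcal S(c_i)=\emptyset.$$

Suppose that an indexing satisfies both constraints, and name the nodes by it. By Eq. (8), $\mathcal S(x)\prec\mathcal S(y)$ implies $x<y$. The empty set comes last, so the $c_i$ are $6,7,8$ in some order. Comparing least successors shows that the $a_i$ precede all the $b_j$, and that $c_i<c_j\Rightarrow b_i<b_j\Rightarrow a_i<a_j$. Hence $a_i=c_i-6$ for each $i$. In particular, node $1$ is an ancestor of node $7$.

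The sets $\mathcal A(c_i)\cap[3]=\{a_{i-1},a_i\}$ are the three pairs $\{0,1\}\prec\{0,2\}\prec\{1,2\}$. Eq. (9) gives $\mathcal A(6)\preceq\mathcal A(7)\preceq\mathcal A(8)$, so $\mathcal A(7)\cap[3]=\{0,2\}$. This is a contradiction. ∎

### 4.3 Discussion

Up to complementing the graph, Eq. (6) is the symmetry-breaking constraint of Codish, Miller, Prosser and Stuckey [2, 3]. They obtain a feasible indexing by taking a lexicographically extreme adjacency matrix. That short argument proves existence, but it does not cover the output of the polynomial-time Algorithm 1, which is the subject of Theorem 3.

Eq. (7) says that Algorithm 1 produces a lexicographic breadth-first search order [6]. This inequality appears within the proof in [10], as does the idea of examining the first neighbor at which $u$ and $v$ differ. Our saving comes from cancelling common neighbors, which avoids tracking positions in sorted lists across iterations. Algorithm 2 is a relative of the Coffman–Graham labeling [4].

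## 5 Conclusion

The general encoding is correct because its distance variables obey the triangle inequality, and every finite distance between nonadjacent nodes splits at an intermediate node. These two facts make the distances unique, and the distances fix everything else. The same proof shows that Eq. (1f) and the integrality of the distances are redundant. For DAGs, ordering by successor sets is valid, but breaking ties by ancestor sets as in Eq. (9) can remove a graph from the search space. We have not determined whether this already happens with eight nodes.

## References

[1] R. Bellman. On a routing problem. *Quarterly of Applied Mathematics*, 16:87–90, 1958.

[2] M. Codish, A. Miller, P. Prosser, and P. J. Stuckey. Breaking symmetries in graph representation. In *IJCAI*, 2013.

[3] M. Codish, A. Miller, P. Prosser, and P. J. Stuckey. Constraints for symmetry breaking in graph representation. *Constraints*, 24:1–24, 2019.

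[4] E. G. Coffman, Jr. and R. L. Graham. Optimal scheduling for two-processor systems. *Acta Informatica*, 1:200–213, 1972.

[5] D. C. Kay and G. Chartrand. A characterization of certain ptolemaic graphs. *Canadian Journal of Mathematics*, 17:342–346, 1965.

[6] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266–283, 1976.

[7] Y. Xie, S. Zhang, J. Qing, R. Misener, and C. Tsay. BoGrape: Bayesian optimization over graphs with shortest-path encoded. arXiv:2503.05642, 2025.

[8] Y. Xie, S. Zhang, J. Qing, R. Misener, and C. Tsay. Global optimization of graph acquisition functions for neural architecture search. arXiv:2505.23640, 2025.

[9] S. Zhang, J. S. Campos, C. Feldmann, D. Walz, F. Sandfort, M. Mathea, C. Tsay, and R. Misener. Optimizing over trained GNNs via symmetry breaking. In *NeurIPS*, 2023.

[10] S. Zhang and R. Misener. Beyond adjacency: Graph encoding with reachability and shortest paths. arXiv:2509.20247, 2025.
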